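\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mn}[1]{\|#1\|_{\diamond}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\Step}{\texttt{Step}}
\newcommand{\Eval}{\texttt{Eval}}
\newcommand{\Update}{\texttt{Update}}
\allowdisplaybreaks

\title{Trading Batches for Samples:\\ The Quartic Law of Learning Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-approximate Nash equilibrium of an $n\times n$ zero-sum game can be learned from $\tO(n^2/\eps^2)$ noisy payoffs collected in one batch, or from $\tO(n/\eps^2)$ payoffs collected adaptively. This work determines the tradeoff between these two extremes. For every $\eps\lesssim n^{-1/2}$ and every number of batches $R$, the minimax sample complexity is shown to be $(n+n^2/R^4)/\eps^2$, up to factors polylogarithmic in $n/\eps$. The same formula holds for larger $\eps$ whenever $R\lesssim\eps^{-1/2}$. At high accuracy, about $n^{1/4}$ batches are therefore necessary and sufficient to break the curse of multiagency. The main part of the proof is a barrier method whose steps are linear outside a small set of actions, so that all of them can be predicted from a single debiased dataset. An extension to episodic Markov games is also provided.
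\end{abstract}

\section{Introduction}
Learning an equilibrium from noisy interactions is a basic task of multi-agent reinforcement learning (RL). In a zero-sum game with $n$ actions per player, model-based designs estimate all joint actions and need about $n^2/\eps^2$ samples to reach accuracy $\eps$ \citep{baijin,zhang}. No-regret self-play needs only about $n/\eps^2$ samples \citep{auer}, and V-learning carries this saving over to Markov games \citep{baijinyu,vlearning}. Removing the dependence on the number of joint actions is known as \textit{breaking the curse of multiagency}.

These methods differ in a second respect. A payoff matrix can be estimated from one dataset whose design is fixed in advance, whereas no-regret learners change their policies after every interaction. Each change may require retraining and redeployment, which has motivated the study of learning in \textit{batches}. For a single agent, very little adaptivity is needed: $O(\log\log K)$ batches give near-minimax bandit regret over $K$ rounds \citep{perchet,gao}.

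\citet{qiao} initiated this study for games. They obtained a doubly logarithmic number of batches with guarantees that scale with the number of joint actions, and left open whether optimal adaptivity and the optimal statistical rate can be achieved together. On the other side, minibatched stochastic mirror-prox \citep{juditsky} attains $\tO(n/\eps^2)$ samples with $\tO(1/\eps)$ batches. Further related works are reviewed in Appendix~\ref{app:related}.

This work settles the sample-complexity form of the question by finding how many samples each level of adaptivity saves. Let $N^*(n,\eps,R)$ be the minimax sample complexity with $R$ batches. We prove that
\begin{equation}\label{eq:law}
N^*(n,\eps,R)=\tilde\Theta\left(\frac{n}{\eps^2}+\frac{n^2}{R^4\eps^2}\right)\qquad\text{whenever }\eps\lesssim n^{-1/2}\text{ or }R\lesssim\eps^{-1/2}.
\end{equation}
In particular, \textit{once $\eps\lesssim n^{-1/2}$, the optimal sample complexity takes $\tilde\Theta(n^{1/4})$ batches, with no polynomial dependence on $1/\eps$.} The specific contributions are listed below.

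$\bullet$ An algorithm attaining \eqref{eq:law} is constructed for arbitrary bounded noise. It explores all joint actions only to accuracy about $R^2\eps$, and reuses this coarse dataset throughout learning. For $\eps\le n^{-1/2}$, it lowers the number of batches at the optimal sample complexity from $\tO(1/\eps)$ to $\tO(n^{1/4})$. The guarantee concerns samples and batches, and no bound on running time is claimed.

$\bullet$ A matching lower bound is proved for all randomized algorithms, even when the players are centrally controlled and the batch sizes are adaptive. It shows that polylogarithmically many batches improve on uniform exploration by at most polylogarithmic factors.

$\bullet$ The upper bound is extended to online episodic Markov games. The leading term of the episode complexity has the same dependence on $n$, $R$ and $\eps$, and the output policies are Markov.

\section{A Framework for Batched Game Learning}
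\subsection{The Setup of Games}
A game is an unknown matrix $Q\in[-1,1]^{n\times n}$ with $n\ge2$. The max-player chooses a row and the min-player chooses a column. A \textit{query} to $(i,j)$ returns an independent sample from a fixed unknown distribution on $[-1,1]$ with mean $Q_{ij}$.

\begin{definition}[Approximate Equilibrium]
A pair of mixed strategies $(\mu,\nu)$ is an $\eps$-equilibrium if $\max_i(Q\nu)_i-\min_j(\mu^\top Q)_j\le\eps$.
\end{definition}

\subsection{Batched Algorithms and Sample Complexity}
\begin{definition}[Batched Algorithm]
An $R$-batch algorithm submits at most $R$ lists of queries. Each list, including its length, may depend on internal randomness and on the answers to earlier lists. The quantity $N^*(n,\eps,R)$ is the least $N$ for which some $R$-batch algorithm makes at most $N$ queries and, on every instance, outputs an $\eps$-equilibrium with probability at least $0.9$.
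\end{definition}

\textbf{Other Notations.} The symbols $\tO$ and $\tilde\Theta$ hide powers of $\log(n/(\eps p))$, where $p$ is the failure probability, and $\lesssim$ hides universal constants. For Markov games, logarithms of the horizon and of the number of states are hidden as well. The Euclidean and operator norms are both written $\|\cdot\|$. A vector is $K$-sparse if it has at most $K$ nonzero entries, $x_S$ is $x$ with the entries outside $S$ set to zero, and $x_+$ is the positive part of $x$.

\section{Learning with Few Batches}
We first reduce the problem to symmetric games with Gaussian feedback. We then give a method that converges when an ideal step is available, and show how to realize this step from samples. Combining the two yields the upper bound in \eqref{eq:law}.

\subsection{A Barrier Method with Ideal Steps}
\subsubsection{Basic Setups}
\textbf{Two Reductions.} Both of the following lemmas are proved in Appendix~\ref{app:reductions}.

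\begin{lemma}[Symmetrization]\label{lem:sym}
Let $P_{ij}=(Q_{ij}+3)/4$ and
\[
J=\begin{pmatrix}0&P&-\one\\-P^\top&0&\one\\ \one^\top&-\one^\top&0\end{pmatrix}.
\]
If a probability vector $z$ satisfies $\max_i(Jz)_i\le\eps\le1/40$, then normalizing its first two blocks gives a $40\eps$-equilibrium of $Q$.
\end{lemma}

\begin{lemma}[Gaussian Feedback]\label{lem:gauss}
Let $v>0$ and let $L$ be a sufficiently large integer. From one batch of $O(L^5(1+1/v))$ i.i.d.\ samples in $[-1,1]$ with unknown mean $\mu$, one can generate a variable whose law is within total variation distance $e^{-L/4}$ of $\mathcal N(\mu,v)$.
\end{lemma}

Until Theorem~\ref{thm:upper}, $J\in[-1,1]^{n\times n}$ is skew-symmetric, and the goal is a probability vector $z$ with $\max_i(Jz)_i\le\eps$. Querying $(i,j)$ with $j$ drawn proportionally to $|z_j|$, and multiplying by the sign of $z_j$, gives a sample with mean $(Jz)_i/\|z\|_1$. We may thus assume access to
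\begin{equation}\label{eq:oracle}
\text{a draw from }\mathcal N\big((Jz)_i,v\big)\text{ at a cost of }\tO\big(1+\|z\|_1^2/v\big)\text{ queries},
\end{equation}
for any $z\in\sR^n$. The simulation error is accounted for at the end.

\textbf{Parameters.} Let $L=\lceil C_0\log(n/(\eps p))\rceil$. The universal constant $C_0$ is large enough that every polynomial in $n$, $1/\eps$ and $L$ appearing below is at most $e^{L/100}$. Fix $\delta$ with $n^{-1/4}\le\delta\le L^{-10}$, which plays the role of $1/R$, and set
\[
T=\Big\lceil\frac{L^2}{\delta}\Big\rceil,\quad \bar t=\frac{64L\delta}{\eps},\quad \sigma=\frac{\sqrt\delta}{L^5},\quad \theta=\frac1{\bar t\delta L^4},\quad K=\lceil1000\delta n\rceil,\quad q=\lceil\log n\rceil .
\]

\textbf{The Response Map.} The method maintains weights $w_i\ge1/n$ and slacks $s_i\ge1$. Given these and a step size $t$, define
\[
D=\mathrm{diag}(\sqrt{w_i}/s_i),\qquad A=tDJD,\qquad \xo=(\sqrt{w_i})_{i\in[n]}.
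\]
For $b\in\sR^n$, write $\beta_i=b_i/\sqrt{w_i}$, $\bar\beta_i=\max\{\beta_i,-1\}$, $h=\|(\beta-\one)_+\|_q$ and $\pi=\nabla_\beta(h^2/2)$. The \textit{response} to $b$ is
\[
\Pi(b)=y+o,\qquad\text{where } y=(\xo+b)_+\text{ and } o_i=\delta\pi_i/\sqrt{w_i}.
\]
It describes the unnormalized strategy $D\Pi(b)\ge0$. The part $y$ tilts the current strategy $(w_i/s_i)_i$, and the part $o$ puts mass about $\delta$ on the most profitable actions. The \textit{nonlinear part} and the \textit{movement} of the response are
\[
\rho(b)=\Pi(b)-\xo-b,\qquad m(b)=\sum\nolimits_i w_i\bar\beta_i^2+\delta h^2.
\]
The support of $\rho(b)$ is $\{i:|\beta_i|>1\}$. Since $w_i\ge1/n$, it has at most $n\,m(b)$ elements. A response with movement $O(\delta)$ is therefore linear outside $O(\delta n)$ actions.

For a perturbation $\xi\in\sR^n$, let $b_t(\xi)$ be the solution of the implicit equation
\begin{equation}\label{eq:implicit}
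b=A\,\Pi(b)+\xi ,
\end{equation}
which exists and is unique by Lemma~\ref{lem:stable}. We call $(w,s,t)$ \textit{admissible} if $\sum_iw_i\le2$, $\max_is_i\le e^{L/100}$, $t\le\bar t$ and $m(b_t(0))\le40\delta$.

\begin{definition}[Ideal Step]\label{def:ideal}
The procedure $\Step(w,s,t)$ draws vectors $\zeta_0,\dots,\zeta_L$ with independent entries $\zeta_{k,i}\sim\mathcal N(0,4^{-k}\sigma^2/(nw_i))$, and a uniformly shifted copy of the grid $e^{-L/4}\mathbb Z^n$. It returns the grid point nearest to $b_t(D\sum_k\zeta_k)$.
\end{definition}

\subsubsection{Theoretical Guarantees}
The method is given in Alg.~\ref{alg:outer}. There, $\Update(g)$ computes $s_i'=s_i-g_i$ and then sets
\[
s_i\gets\max\{s_i',1\},\qquad w_i\gets w_i\big(1+(1-s_i')_+/L\big).
\]
The weights never decrease, which will allow old samples to be kept.

\begin{algorithm}[htb]
\caption{Weighted Barrier Method}\label{alg:outer}
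\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $w\gets\one/n$, $s\gets\one$, $U\gets0$
\FOR{round $1,\dots,T$}
\STATE \textbf{while} $\sum_iw_i/s_i<1/L$ \textbf{do} $\Update(\one/2)$ \hfill(free updates)
\STATE Let $t$ be the largest of $\bar t,\bar t/2,\bar t/4,\dots$ that is at most $\sqrt\delta/2$
\STATE \textbf{while} $t<\bar t$ and $m(\Step(w,s,t))\le\delta$ \textbf{do} $t\gets2t$
\STATE $b\gets\Step(w,s,t)$, with new randomness \hfill(committed call)
\STATE $U\gets U+tD\Pi(b)/16$, then $\Update(D^{-1}b/16)$
\ENDFOR
\STATE \textbf{Output:} $z=U/\|U\|_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee with Ideal Steps]\label{thm:ideal}
Alg.~\ref{alg:outer} calls $\Step$ at most $TL$ times. With probability at least $1-e^{-L/5}$, all inputs to $\Step$ are admissible and the output satisfies $\max_i(Jz)_i\le\eps$.
\end{theorem}

The proof (Appendix~\ref{app:ideal}) shows that each round either takes the full step $\bar t$ or raises the bounded potential $\sum_iw_i\log s_i$ by order $\delta$. It remains to solve \eqref{eq:implicit} in a few batches.

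\subsection{Realizing the Ideal Step}
Substituting an estimate of $A$ into \eqref{eq:implicit} is not accurate enough. An action that gains mass reacts to the noise in its own row and column, and this creates a second-order bias. We instead eliminate the linear part of the response. With $G=(I-A)^{-1}$, Eqn.~\eqref{eq:implicit} reads
\[
\Pi(b)=G\big(\xo+\xi+\rho(b)\big).
\]
To find the sparse vector $\rho(b)$, it suffices to know $G$ on sparse vectors, and a jackknife removes the bias from its estimate.

\textbf{Stored Data.} We keep $2L$ independent \textit{tables}, shared by all calls. A table assigns to each $(i,j)$ a sequence of independent $\mathcal N(J_{ij},\theta^2)$ variables, each drawn when it is first needed. At weights $w$, it provides the estimate $\hat J$ whose $(i,j)$ entry averages the first $\lceil n\max\{w_i,w_j\}\rceil$ terms.

\textbf{New Data.} The operation $\Eval_k(x)$ uses one batch of \eqref{eq:oracle} to return $Ax+D\zeta$, where $\zeta$ is an independent vector distributed as $\zeta_k$.

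\begin{algorithm}[htb]
\caption{Realization of $\Step(w,s,t)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE $x^0\gets\xo$, $b^0\gets\Eval_0(\xo)$; draw the missing table entries in the same batch
\FOR{$k=0,\dots,L-1$}
\STATE Obtain $\hat J_1,\hat J_2$ from tables $2k+1,2k+2$, and let $\hat J_0=(\hat J_1+\hat J_2)/2$
\STATE $G_l\gets(I-tD\hat J_lD)^{-1}$ for $l=0,1,2$, and $\hat G\gets2G_0-(G_1+G_2)/2$
\STATE With $\rho^k=x^k-\xo-b^k$, find any $b$ satisfying
\begin{equation}\label{eq:model}
\rho(b)\text{ is $K$-sparse}\quad\text{and}\quad\Pi(b)=x^k+\hat G\big(\rho(b)-\rho^k\big)
\end{equation}
\STATE $u\gets\rho(b)-\rho^k$, \ $x^{k+1}\gets x^k+G_1u+G_1\big(u-G_1u+\Eval_k(G_1u)\big)$
\STATE $b^{k+1}\gets b^k+\Eval_{k+1}(x^{k+1}-x^k)$
\ENDFOR
\STATE \textbf{Output:} the point nearest to $b^L$ in a uniformly shifted copy of $e^{-L/4}\mathbb Z^n$
\end{algorithmic}
\end{algorithm}

The algorithm aborts if one of its operations is undefined. We couple it with Def.~\ref{def:ideal} by using the same grid, and by taking $\zeta_k$ to be the new noise that enters $b^k$.

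\begin{theorem}[Realization Guarantee]\label{thm:real}
For every fixed admissible input, with probability at least $1-e^{-L/5}$, Alg.~\ref{alg:inner} returns exactly the output of the ideal step, and its evaluations cost $\tO(n+n\delta/\eps^2)$ queries. It uses $2L+1$ batches.
\end{theorem}

The proof is in Appendix~\ref{app:real}. Exact agreement is important here because the ideal output does not depend on the tables. This permits their reuse on adaptively chosen inputs.

\subsection{The Overall Sample Complexity}
\begin{theorem}\label{thm:upper}
For all $n\ge2$, $R\ge1$ and $\eps,p\in(0,1)$, there is an $R$-batch algorithm that outputs an $\eps$-equilibrium of every $n\times n$ game with probability at least $1-p$, using
\[
\tO\left(\frac n{\eps^2}+\frac{n^2}{R^4\eps^2}+n^2\right)\text{ queries}.
\]
\end{theorem}

\textbf{Proof Sketch.} There are $\tO(1/\delta)$ batches, and the evaluations cost $\tO(n/\delta+n/\eps^2)$ queries in total. Since the weights increase and sum to at most $2$, only $O(n^2)$ terms of each table are ever drawn. Each costs $\tO(1+\theta^{-2})=\tO(1+\delta^4/\eps^2)$ queries. Appendix~\ref{app:overall} gives the details.

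\section{The Optimal Tradeoff}
We next show that the exponent $4$ cannot be improved.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for $n\ge2$ and $\eps\le c$,
\[
N^*(n,\eps,R)\ge\frac{cn}{\eps^2}\ \text{ for all }R,\qquad N^*(n,\eps,R)\ge\frac{cn^2}{R^4\eps^2}\ \text{ for }R\le\frac c{\sqrt\eps}.
\]
\end{theorem}

\textbf{Proof Sketch.} The hard game (Appendix~\ref{app:lower}) encodes a random permutation by entries of size $\vartheta\asymp R^2\eps$. Every near-optimal strategy of the min-player reveals a path in this permutation that is too long to follow in $R$ batches. Taking shortcuts requires locating a constant fraction of the permutation, which costs order $n^2/\vartheta^2$ samples.

\begin{corollary}\label{cor:law}
If $R\le c/\sqrt\eps$ or $\eps\le c/\sqrt n$, then \eqref{eq:law} holds.
\end{corollary}
\begin{proof}
In both cases, the term $n^2$ in Theorem~\ref{thm:upper} is dominated by the other two. The lower bound is immediate if $R\le c/\sqrt\eps$. Otherwise $\eps\le c/\sqrt n$ gives $R^4\ge c^2n$, and the bound $cn/\eps^2$ suffices.
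\end{proof}

Thus, for $\eps\le c/\sqrt n$ and $a\in[0,1]$, a budget of $\tO(n^{1+a}/\eps^2)$ samples corresponds to $\tilde\Theta(n^{(1-a)/4})$ batches.

\section{Markov Games}
Consider an episodic zero-sum Markov game with horizon $H$, $S$ states, $n$ actions per player, rewards in $[0,1]$ and a fixed initial state. No simulator is available. A batch is a list of episodes whose policies are chosen before the batch starts. Let $V^{\mu,\dagger}$ and $V^{\dagger,\nu}$ be the initial values of $\mu$ and $\nu$ against their best responses.

\begin{theorem}\label{thm:markov}
For all $R\ge1$ and $\eps,p\in(0,1)$, there is an algorithm that uses $\tO(H^2SR)$ batches and
\[
\tO\left(\frac{H^6S^3}{\eps^2}\Big(n+\frac{n^2}{R^4}\Big)+\frac{H^4S^3n^2}{\eps}\right)
\]
episodes, and with probability at least $1-p$ outputs Markov policies with $V^{\dagger,\nu}-V^{\mu,\dagger}\le\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:markov}. Matrix games are a special case. For constant $H,S$ and $\eps\le c/n$, the tradeoff is therefore optimal up to logarithmic factors.

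\section{Conclusions}
This work characterized the value of adaptivity in learning zero-sum games from noisy payoffs. The cost of exploring all joint actions falls with the fourth power of the number of batches. At high accuracy, it meets the fully adaptive rate after about $n^{1/4}$ batches. The upper bound rests on a barrier that makes each step linear outside a sparse set, and on a debiased estimator that predicts all steps from the same data. The same dependence on actions, accuracy and batches was obtained for episodic Markov games.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Bai and Jin(2020)]{baijin} Y.~Bai and C.~Jin. Provable self-play algorithms for competitive reinforcement learning. \emph{ICML}, 2020.
\bibitem[Bai et~al.(2020)]{baijinyu} Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.
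\bibitem[Ball et~al.(1994)]{ball} K.~Ball, E.~Carlen, and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem[Beskos et~al.(2006)]{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{JRSS B}, 2006.
\bibitem[Bubeck et~al.(2018)]{bubeck} S.~Bubeck, M.~Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem[Daskalakis et~al.(2023)]{dgz} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023.
\bibitem[Dughmi et~al.(2017)]{dughmi} S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem[Fearnley et~al.(2015)]{fearnley} J.~Fearnley, M.~Gairing, P.~Goldberg, and R.~Savani. Learning equilibria of games via payoff queries. \emph{JMLR}, 2015.
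\bibitem[Gale et~al.(1950)]{gale} D.~Gale, H.~Kuhn, and A.~Tucker. On symmetric games. \emph{Contributions to the Theory of Games I}, 1950.
\bibitem[Gao et~al.(2019)]{gao} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Grigoriadis and Khachiyan(1995)]{gk} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.}, 1995.
\bibitem[Haghtalab et~al.(2025)]{hmq} N.~Haghtalab, O.~Montasser, and M.~Qiao. Sample-adaptivity tradeoff in on-demand sampling. \emph{NeurIPS}, 2025.
\bibitem[Hoza and Klivans(2018)]{hoza} W.~Hoza and A.~Klivans. Preserving randomness for adaptive algorithms. \emph{RANDOM}, 2018.
\bibitem[Jin et~al.(2021)]{vlearning} C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
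\bibitem[Jin et~al.(2022)]{exploiter} C.~Jin, Q.~Liu, and T.~Yu. The power of exploiter: Provable multi-agent RL in large state spaces. \emph{ICML}, 2022.
\bibitem[Juditsky et~al.(2011)]{juditsky} A.~Juditsky, A.~Nemirovski, and C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 2011.
\bibitem[Karmarkar et~al.(2025)]{kos1} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
\bibitem[Karmarkar et~al.(2026)]{kos2} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem[Kornowski and Shamir(2025)]{ks} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games. \emph{COLT}, 2025.
\bibitem[Li et~al.(2022)]{li} G.~Li, Y.~Chi, Y.~Wei, and Y.~Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. \emph{NeurIPS}, 2022.
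\bibitem[M\k{a}dry(2013)]{madry} A.~M\k{a}dry. Navigating central path with electrical flows: From flows to matchings, and back. \emph{FOCS}, 2013.
\bibitem[Maiti et~al.(2023)]{maiti} A.~Maiti, K.~Jamieson, and L.~Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565, 2023.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nisan and Wigderson(1993)]{nw} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 1993.
\bibitem[Perchet et~al.(2016)]{perchet} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 2016.
\bibitem[Qiao and Wang(2024)]{qiao} D.~Qiao and Y.-X. Wang. Near-optimal reinforcement learning with self-play under adaptivity constraints. arXiv:2402.01111, 2024.
\bibitem[Quenouille(1956)]{quenouille} M.~Quenouille. Notes on bias in estimation. \emph{Biometrika}, 1956.
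\bibitem[Rockafellar(1976)]{rockafellar} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 1976.
\bibitem[Saks and Zhou(1999)]{saks} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{JCSS}, 1999.
\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Wu and Fang(2026)]{wu} W.~Wu and C.~Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
\bibitem[Zhang et~al.(2020)]{zhang} K.~Zhang, S.~Kakade, T.~Ba\c{s}ar, and L.~Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{A Guide to the Appendix}
Appendix~\ref{app:discussion} covers related works and limitations. The upper bound is proved in four parts: the reductions (Appendix~\ref{app:reductions}), the barrier method (Appendix~\ref{app:ideal}), the realization of its steps (Appendix~\ref{app:real}), and their combination (Appendix~\ref{app:overall}). Appendix~\ref{app:lower} proves the lower bound and can be read independently. Appendix~\ref{app:markov} treats Markov games.

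\section{Additional Discussions}\label{app:discussion}
\subsection{Related Works}\label{app:related}
\textbf{Batched Learning and Games.} The closest work on the question is \citet{qiao}. It learns a zero-sum Markov game with $\tO(H^3S^2n^2/\eps^2)$ episodes in $O(H)$ batches. Its batch lower bound grows only doubly logarithmically in the number of episodes, and does not separate $n$ from $n^2$. Without batch constraints, minimax rates with a simulator are given by \citet{li}, and instance-dependent bounds by \citet{maiti}. \citet{hmq} study an analogous tradeoff for learning from $k$ distributions, where $\tO(\sqrt k)$ rounds suffice in the agnostic case.

\textbf{Oracle Complexity of Matrix Games.} Exact payoff queries are studied by \citet{gk} and \citet{fearnley}. With one exact matrix-vector query per round, \citet{kos1,kos2} reduce the number of rounds to $\tO(\eps^{-2/3})$, and lower bounds are given by \citet{ks} and \citet{wu}. These two papers of Karmarkar et al.\ are the closest algorithmically. They combine the proximal point method \citep{rockafellar} with a step-size search based on movement and an explicit model of the matrix, and we follow this outline. A batch in our setting returns many noisy entries, so neither their upper bounds nor those lower bounds transfer directly.

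\textbf{Borrowed Techniques.} The symmetrization is due to \citet{gale}. Increasing the weights of a logarithmic barrier is familiar from \citet{madry}, and a small logarithmic barrier is used for stability by \citet{bubeck}. The bias correction is the jackknife \citep{quenouille}. Randomly shifted rounding as a way to reuse randomness comes from \citet{saks}; see also \citet{hoza}. Lemma~\ref{lem:gauss} uses the Poisson product estimator \citep{beskos} in the manner of Bernoulli factories \citep{dughmi}. The lower bound combines chain constructions \citep{nesterov} with pointer chasing \citep{nw}. The extension to Markov games uses an exploiter \citep{exploiter} and a growing policy cover \citep{dgz}.

\subsection{Limitations and Future Works}
$\bullet$ \textit{Computation.} Eqn.~\eqref{eq:model} is a finite-dimensional semialgebraic feasibility problem. We prove that it has a solution, but give no polynomial-time method to find one. The logarithmic factors are large and have not been optimized.

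$\bullet$ \textit{Parameter ranges.} Corollary~\ref{cor:law} does not cover the case in which both $\eps\gg n^{-1/2}$ and $R\gg\eps^{-1/2}$. Rectangular games can be handled by duplicating actions, but the bounds then match only for comparable numbers of actions. The powers of $H$ and $S$ in Theorem~\ref{thm:markov} are not claimed to be optimal.

\section{Proofs for the Two Reductions}\label{app:reductions}
\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Write $z=(x,y,\lambda)$, $X=\|x\|_1$ and $Y=\|y\|_1$. The hypothesis says that $Py\le(\lambda+\eps)\one$, $P^\top x\ge(\lambda-\eps)\one$ and $X\le Y+\eps$. Since $P_{ij}\in[1/2,1]$, we have $\lambda\le X+\eps$ and $Y\le2\lambda+2\eps$. Hence $1\le3Y+3\eps$ and $1\le4X+5\eps$, so $Y\ge0.3$ and $X>0$. With $v=\min_j(P^\top x)_j/X\in[1/2,1]$,
\[
\max\nolimits_i(Py)_i\le vX+2\eps\le vY+3\eps .
\]
The normalized pair has gap at most $10\eps$ in $P$, and thus at most $40\eps$ in $Q$.
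\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We may assume $v\le1$, since independent Gaussian noise can be added. Averaging $O(L^3/v)$ samples gives $\hat\mu$ such that $a=(\mu-\hat\mu)/\sqrt v$ satisfies $|a|\le1/L$, except with probability $e^{-L}$. Condition on such a $\hat\mu$.

Let $\lambda=L^4/v$. In one trial, draw $Z\sim\mathcal N(0,1)$ and reject if $|Z|>\sqrt L$. Otherwise draw $M\sim\mathrm{Poisson}(\lambda)$, take unused samples $X_1,\dots,X_M$, and form
\[
W=\prod\nolimits_{l\le M}(1+u_l),\qquad u_l=\frac{Z(X_l-\hat\mu)}{\lambda\sqrt v}.
\]
Accept with probability $\min\{W/4,1\}$, in which case output $\hat\mu+\sqrt vZ$.

As $|u_l|\le1/L$, we have $W>0$ and $(1+u_l)^L\le1+Lu_l+L^2u_l^2$. The Poisson generating function gives
\[
\E[W\mid Z]=e^{aZ},\qquad \E[W^L\mid Z]\le\exp\big(LaZ+4L^3/(\lambda v)\big)\le e^{2\sqrt L}.
\]
Thus $\E[(W-4)_+\mid Z]\le4^{1-L}e^{2\sqrt L}\le e^{-L}$. Let $\phi$ be the standard normal density. The sub-probability density of an accepted $Z$ is within $L_1$ distance $e^{-L/3}$ of $\phi(z)e^{az}/4$, which is proportional to $\phi(z-a)$. In particular, a trial accepts with probability at least $1/5$.

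Run $2L$ trials, reserving $\lceil2\lambda\rceil$ samples for each, and keep the first accepted output. The probability that all trials reject, or that a reserve is exhausted, is at most $e^{-L/3}$. Adding the errors proves the claim.
\end{proof}

\section{Proofs for the Barrier Method}\label{app:ideal}
\subsection{Properties of the Response Map}
Fix $w,s$ with $w_i\ge1/n$, $\sum_iw_i\le2$ and $s_i\ge1$. Define
\[
|o|_w=\sum\nolimits_i\sqrt{w_i/\delta}\,|o_i|,\qquad \mn{x}=\min_{o\in\sR^n}\big\{\|x-o\|+|o|_w\big\},
\]
and let $\|\cdot\|_*$ be the dual norm of $\mn\cdot$. The definitions give
\begin{equation}\label{eq:norms}
\mn x\le\|x\|\le\sqrt n\mn x,\qquad\|Dx\|_1\le\sqrt2\mn x,\qquad\|\xi\|_*\le\sqrt n\|\xi\|_\infty .
\end{equation}
A minimizing $o$ is $\delta n$-sparse. Indeed, by optimality, some vector of Euclidean norm at most one has entries $\pm\sqrt{w_i/\delta}$ on the support of $o$.

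The vector $\pi$ is nonnegative and supported on $\{i:\beta_i>1\}$. With $q'=q/(q-1)$, it satisfies $\|\pi\|_{q'}=h$ and $\ip\pi{\beta-\one}=h^2$. Since $\|\cdot\|_1\le e\|\cdot\|_{q'}$ and $1+e^2\le9$,
\begin{equation}\label{eq:move}
\mn{\Pi(b)-\xo}\le3\sqrt{m(b)},\qquad\ip{\Pi(b)-\xo}{b}\ge m(b).
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
Let $\Delta b,\Delta x,\Delta y,\Delta o$ be the differences between two vectors $b,b'$, their responses, and the two parts of their responses. If $S$ contains the support of $\Delta o$, then
\begin{equation}\label{eq:coco}
\|\Delta y_S\|^2\le\ip{\Delta x_S}{\Delta b},\qquad\big(\|\Delta y_S\|+|\Delta o|_w\big)^2\le L\ip{\Delta x_S}{\Delta b}.
\end{equation}
Eqn.~\eqref{eq:implicit} has a unique solution, which is continuous in $\xi$. For $b=b_t(\xi)$ and $b'=b_t(\xi')$, both $\mn{\Delta x}$ and $|\sqrt{m(b)}-\sqrt{m(b')}|$ are at most $L\|\xi-\xi'\|_*$.
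\end{lemma}
\begin{proof}
The convex conjugate of $\beta\mapsto h^2/2$ is $\|\pi\|_{q'}^2/2+\ip\one\pi$ restricted to $\pi\ge0$. It is $1/(q-1)$-strongly convex with respect to $\|\cdot\|_{q'}$, since $\|\cdot\|_{q'}^2/2$ is \citep{ball}. Therefore
\[
\ip{\Delta o}{\Delta b}=\delta\ip{\Delta\pi}{\Delta\beta}\ge\delta\|\Delta\pi\|_{q'}^2/q\ge|\Delta o|_w^2/(e^2q).
\]
Also $\Delta y_i\Delta b_i\ge\Delta y_i^2$ for every $i$. These prove \eqref{eq:coco}, as $1+e^2q\le L$.

It follows that $\Pi$ is an $nL$-Lipschitz gradient of a convex function. Hence $\Pi^{-1}$ is maximal and strongly monotone, and so is $\Pi^{-1}-A$, because $A$ is skew-symmetric. Such an operator has a single-valued Lipschitz inverse defined on all of $\sR^n$. This gives existence, uniqueness and continuity.

For two solutions, skew-symmetry gives $\ip{\Delta x}{\Delta b}=\ip{\Delta x}{\xi-\xi'}$. Then \eqref{eq:coco} with $S=[n]$ yields $\|\Delta y\|+|\Delta o|_w\le L\|\xi-\xi'\|_*$. The left side bounds $\mn{\Delta x}$. It also bounds the change of $\sqrt m$, since $m=\|y-\xo\|^2+\delta\|\pi\|_{q'}^2$.
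\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
Let $m_t=m(b_t(0))$. Then $\sqrt{m_t}\le9t$ and $\sqrt{m_{2t}}\le3\sqrt{m_t}+e\sqrt\delta$.
\end{lemma}
\begin{proof}
Let $x=\Pi(b_t(0))$. By \eqref{eq:norms}, \eqref{eq:move} and skew-symmetry,
\[
m_t\le\ip{x-\xo}{A\xo}\le t\|D(x-\xo)\|_1\|D\xo\|_1\le9t\sqrt{m_t}.
\]
For the second claim, mark the quantities at step size $2t$ with a prime. Skew-symmetry gives
\[
0=\ip{b'-2b}{x'-x}=\sum\nolimits_iw_i(\beta_i'-2\beta_i)(\bar\beta_i'-\bar\beta_i)+\delta\ip{\beta'-2\beta}{\pi'-\pi}.
\]
We have $\beta_i\le\bar\beta_i$, with strict inequality only if $\bar\beta_i=-1$, and likewise for $\beta_i'$. Replacing $\beta,\beta'$ by $\bar\beta,\bar\beta'$ can therefore only decrease the sum over $i$, which is thus at least $\sum_iw_i((\bar\beta_i')^2-3\bar\beta_i\bar\beta_i')$. Next, write $\beta'-2\beta=(\beta'-\one)-2(\beta-\one)-\one$. H\"older's inequality shows that the last inner product is at least $(h')^2-3hh'-eh'$. By Cauchy--Schwarz, $m_{2t}\le3\sqrt{m_tm_{2t}}+e\sqrt{\delta m_{2t}}$.
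\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}
Each round tries fewer than $L$ step sizes, which gives the bound on the number of calls.

\textbf{Step 1: The noise.} For a call, let $\zeta=\sum_k\zeta_k$. Given the past, its entries are independent centered Gaussians with variances at most $2\sigma^2/(nw_i)$. Gaussian tail bounds and $2T\sigma^2\le4L^{-8}$ show that the following hold with probability at least $1-e^{-L/5}$. In every call, each entry of $\zeta$ and the variable $\ip\xo{D\zeta}$ are within $\sqrt L$ standard deviations of zero. Moreover, all partial sums of $\zeta$ over the committed calls have $\ell_\infty$ norm at most $1/2$. We work on this event.

Let $b$ be the output of a call with admissible input, and put $\xi=b-A\Pi(b)$, so that $b=b_t(\xi)$. Since $\|A\|\le2\bar t$ and $\Pi$ is $nL$-Lipschitz, rounding has a negligible effect: $\|D^{-1}\xi-\zeta\|_\infty\le e^{-L/5}$. Using $n^{-1/2}\le\delta^2$, we get
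\begin{equation}\label{eq:noise}
\|\xi\|_*\le\sqrt\delta/L^4,\qquad|\ip\xo\xi|\le\delta/L^5,\qquad\big|\sqrt{m(b)}-\sqrt{m_t}\big|\le\sqrt\delta/L^3 .
\end{equation}

\textbf{Step 2: One round.} Suppose that $\sum_iw_i\le2$ and $\max_is_i\le e^{L/100}$ after the free updates. By Lemma~\ref{lem:growth}, the first step size has $m_t\le40\delta$. A doubling occurs only if $\sqrt{m_t}\le1.01\sqrt\delta$, and then $m_{2t}\le40\delta$. Hence all calls of the round have admissible inputs. By \eqref{eq:noise}, the committed output has $m(b)\le49\delta$, and has $m(b)\ge\delta/2$ if $t<\bar t$.

Let $z=D\Pi(b)$ and $g=D^{-1}b/16=(tJz+D^{-1}\xi)/16$. Since $h\le7$, we have $g_i/s_i=\beta_i/16\le1/2$. Also $\|z-D\xo\|_1\le30\sqrt\delta$, so
\begin{equation}\label{eq:mass}
1/(2L)\le\|z\|_1\le3 .
\end{equation}
Define the \textit{gain} of an update as $\sum_iw_i\log(1-g_i/s_i)$. Skew-symmetry gives
\[
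\ip{\Pi(b)}\xi=\ip{\Pi(b)}b=\sum\nolimits_iw_i(1+\bar\beta_i)\bar\beta_i+\delta\ip\pi\beta\ge\sum\nolimits_iw_i\bar\beta_i+m(b).
\]
Use $\beta\le\bar\beta$ and $\log(1-u)\ge-u-u^2$ for $u\le1/2$. With \eqref{eq:move} and \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:gain}
16\cdot\mathrm{gain}\ge\tfrac{15}{16}m(b)-|\ip\xo\xi|-3\sqrt{m(b)}\,\|\xi\|_*\ge m(b)/2-\delta/L^4 .
\end{equation}
A free update also has $g_i\le s_i/2$, and its gain is at least $-\sum_iw_i/s_i\ge-1/L$.

\textbf{Step 3: The invariants.} We prove by induction over the updates that $W=\sum_iw_i\le2$ and $\max_is_i\le e^{L/100}$. The second claim follows from \eqref{eq:mass}, which gives $s_i\le1+T(3\bar t+1)$.

Consider the moment just after an update. The induction hypothesis gives $W\le3$. The sum of all past values of $g_i$ is at most the sum of the amounts $(1-s_i')_+$. Each amount $a$ raised $\log w_i$ by at least $a/(2L)$. If $F$ free updates have occurred, then
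\begin{equation}\label{eq:regret}
F/2+(JU)_i-1\le\sum g_i\le2L\log(3n)\le L^2/10\qquad\text{for all }i.
\end{equation}
Since $U\ge0$ and $U^\top JU=0$, we have $\max_i(JU)_i\ge0$, and hence $F\le L^2/4$. By \eqref{eq:gain}, the total gain $\Gamma$ so far satisfies
\[
\Gamma\ge\tfrac1{32}\sum m(b)-L/2,
\]
where the sum is over the committed calls.

Let $\Psi=\sum_iw_i\log s_i$, which starts at zero. Raising a slack from $s_i'<1$ to $1$ adds at least $w_i(1-s_i')$ to $\Psi$. This is $L$ times the subsequent increase of $w_i$, and that increase leaves $\Psi$ unchanged. Therefore
\[
\Gamma+L(W-1)\le\Psi\le WL/4 .
\]
Together with $\Gamma\ge-L/2$, this gives $W\le2$ and closes the induction. As $W\ge1$, it also gives $\Gamma\le L/4$, so $\sum m(b)\le24L$.

\textbf{Step 4: The output.} At most $48L/\delta\le T/2$ rounds have $t<\bar t$. By \eqref{eq:mass}, $\|U\|_1\ge T\bar t/(64L)\ge L^2/\eps$. By \eqref{eq:regret}, $\max_i(JU)_i\le L^2$. Dividing completes the proof.\qed

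\section{Proofs for Realizing the Ideal Step}\label{app:real}
\subsection{An Overview of the Proof}
Fix an admissible input. Skew-symmetry gives $\|G\|\le1$ and $G^\top=(I+A)^{-1}$. Step 1 shows that $\hat G$ approximates $G$ on sparse vectors. Step 2 shows that \eqref{eq:model} is solvable and that each solution determines a point close to the target. Step 3 computes this point and iterates.

\subsection{Proof of Step 1: Estimate the Resolvent}
Let $N_l=tD(\hat J_l-J)D$ for $l=0,1,2$.

\begin{lemma}\label{lem:jack}
Let $\rho^k$ be independent of the two tables, and let $\mathcal V$ consist of the sums of a $2K$-sparse vector and a multiple of $\rho^k$. With probability at least $1-e^{-L/3}$, we have
\begin{equation}\label{eq:crude}
\|N_l\|\le\delta,\qquad\|G_l\|\le2,\qquad\max\{\|N_lx\|,\|N_l^\top x\|\}\le\frac{\mn x}{L^3\sqrt\delta}
\end{equation}
for all $l$ and $x$, and
\begin{equation}\label{eq:fine}
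|\ip v{(\hat G-G)v'}|\le L^{-2}\mn{G^\top v}\mn{Gv'}\qquad\text{for all }v,v'\in\mathcal V.
\end{equation}
\end{lemma}
\begin{proof}
Put $\tau=\bar t\theta=1/(\delta L^4)$. Let $N$ be any $N_l$ or its transpose. Its entries are independent centered Gaussians with variances at most $\tau^2\min\{w_i,w_j\}/n$. Let $f_j$ be $\sqrt{\delta/w_j}$ times the $j$th basis vector. The unit ball of $|\cdot|_w$ is the convex hull of the vectors $\pm f_j$, and the entries of $Nf_j$ have variance at most $\tau^2\delta/n$. The following four events hold together with the stated probability.

(a) If an $n\times n$ matrix has independent centered Gaussian entries whose variances sum to at most $V$ in each row and column, then its norm exceeds $u$ with probability at most $2ne^{-u^2/(2V)}$ \citep{tropp}. Here $V=2\tau^2/n$. Thus $\|N\|\le\tau\sqrt{2L/n}\le\delta$, where we used $n\ge\delta^{-4}$.

(b) All entries of all $Nf_j$ are at most $\tau\sqrt{\delta L/n}$ in absolute value. Hence $\|Nf_j\|\le L^{-3}\delta^{-1/2}$ and $|\ip{f_i}{Nf_j}|\le L^{-3}$.

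(c) Consider the subspaces spanned by $2K$ columns of $G$, the vector $G\rho^k$ and $K$ basis vectors, together with their analogues for $G^\top$. There are at most $2n^{3K}$ of them, each has dimension at most $4K$, and they do not depend on $N$. By Gaussian concentration, the projection of every $Nf_j$ on every such subspace has norm at most $\tau\sqrt{\delta/n}\,(\sqrt{4K}+\sqrt{KL})\le L^{-3}$.

(d) Conditioning on $N_1$ gives $|\ip{f_i}{N_1GN_2f_j}|\le\|N_1^\top f_i\|\,\tau\sqrt{\delta L/n}\le L^{-3}$ for all $i,j$. The same holds with $N_1$ and $N_2$ exchanged.

Events (a) and (b) imply \eqref{eq:crude}. For \eqref{eq:fine}, use the exact expansion
\[
G_l=G+G\,(N_l+N_lGN_l+M_l)\,G,\qquad M_l=N_lGN_lG_lN_l .
\]
Since $N_0=(N_1+N_2)/2$, the terms $N_1GN_1$ and $N_2GN_2$ cancel in $\hat G$, leaving
\[
\hat G-G=G\Big(N_0+\tfrac12(N_1GN_2+N_2GN_1)+2M_0-\tfrac12(M_1+M_2)\Big)G .
\]
Normalize $x=G^\top v$ and $x'=Gv'$ to have $\mn x=\mn{x'}=1$, and take minimizing decompositions $x=y+o$ and $x'=y'+o'$. Both $o$ and $o'$ are $K$-sparse, so $y$ and $y'$ lie in subspaces from (c).

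In $\ip x{N_0x'}$, the $(y,y')$ term is bounded by (a), the mixed terms by (c), and the $(o,o')$ term by (b). In each second-order term, the $(o,o')$ part is bounded by (d), and the other parts by $\delta\cdot L^{-3}\delta^{-1/2}$. Finally, \eqref{eq:crude} gives $|\ip x{M_lx'}|\le2\delta(L^{-3}\delta^{-1/2})^2$. The total is $O(L^{-3})$, which is at most $L^{-2}$.
\end{proof}

\subsection{Proof of Step 2: Predict the Nonlinear Part}
Fix $\xi$, let $b^*=b_t(\xi)$ and $x^*=\Pi(b^*)$, and assume $m(b^*)\le49\delta$. Then at most $784\delta n$ indices have $|\beta_i^*|\ge1/4$. In particular, $\rho(b^*)$ is $K$-sparse. For any $b$, define
\[
X(b)=G\big(\xo+\xi+\rho(b)\big),
\]
so that $X(b^*)=x^*$.

\begin{lemma}\label{lem:apriori}
Suppose that $\rho(b)$ is $K$-sparse and that $\eta=X(b)-\Pi(b)$ satisfies
\begin{equation}\label{eq:test}
|\ip v\eta|\le\alpha\mn{G^\top v}\qquad\text{for all $2K$-sparse }v .
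\end{equation}
Then $\mn{X(b)-x^*}\le7L\alpha$. If also $\alpha\le\sqrt\delta/L$, then at most $K$ indices have $|\beta_i|\ge1/2$.
\end{lemma}
\begin{proof}
Taking $v=\eta_B$ shows that $\|\eta_B\|\le\alpha$ for every set $B$ of size at most $2K$. Let $S$ be the union of the supports of $\rho(b)$ and $\rho(b^*)$. Put $\Delta x=x^*-\Pi(b)$, $\Delta b=b^*-b$ and $d=x^*-X(b)$. The definition of $X(b)$ gives $AX(b)+\xi=b+\eta$, so
\[
d=\Delta x-\eta,\qquad Ad=\Delta b-\eta .
\]
Outside $S$ we have $\Delta x=\Delta b$, and hence $Ad=d$ there. Let $v=(d+Ad)_S$. Expanding $\ip d{Ad}=0$ gives
\[
Y^2:=\|d_{S^c}\|^2+\ip{\Delta x_S}{\Delta b}=\ip v\eta+\|\eta_S\|^2 .
\]
Both terms defining $Y^2$ are nonnegative by \eqref{eq:coco}. Since $v=(I+A)d-2d_{S^c}$, we have $G^\top v=d-2G^\top d_{S^c}$. Using \eqref{eq:coco} again,
\[
\max\{\mn d,\mn{G^\top v}\}\le3\|d_{S^c}\|+\mn{\Delta x_S}+\|\eta_S\|\le2\sqrt L\,Y+\alpha .
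\]
Thus $Y^2\le2\alpha\sqrt L\,Y+2\alpha^2$. It follows that $Y\le3\alpha\sqrt L$ and $\mn d\le7L\alpha$.

For the second claim, note that $\Delta y=d+\eta$ outside $S$. For any set $B$ of size at most $K$, we therefore have $\|\Delta y_B\|\le2Y+\alpha\le\sqrt\delta$. So at most $16\delta n$ indices have $|\Delta y_i|\ge1/(4\sqrt n)$. Since $\Delta y_i=\sqrt{w_i}(\bar\beta_i^*-\bar\beta_i)$, an index with $|\beta_i|\ge1/2$ is either one of these or has $|\beta_i^*|\ge1/4$. There are at most $800\delta n\le K$ such indices.
\end{proof}

\begin{lemma}\label{lem:predict}
Suppose that $b^k=Ax^k+\xi$, that $\mn{x^k-x^*}\le r\le25\sqrt\delta$, and that \eqref{eq:fine} holds. Then \eqref{eq:model} has a solution, and every solution satisfies $\mn{X(b)-x^*}\le r/8$.
\end{lemma}
\begin{proof}
The definition of $\rho^k$ gives $X(b)-x^k=G(\rho(b)-\rho^k)$ for all $b$.

\textit{Accuracy.} For a solution of \eqref{eq:model}, $X(b)-\Pi(b)=(G-\hat G)(\rho(b)-\rho^k)$. By \eqref{eq:fine}, condition \eqref{eq:test} holds with $\alpha=L^{-2}\mn{X(b)-x^k}$. Lemma~\ref{lem:apriori} then gives
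\[
\mn{X(b)-x^*}\le(7/L)\big(r+\mn{X(b)-x^*}\big),
\]
which implies the claimed bound.

\textit{Existence.} Let $\mathcal E$ be the compact convex set of vectors $\eta$ satisfying \eqref{eq:test} with $\alpha=2r/L^2$. For $\eta\in\mathcal E$, let $b[\eta]=b_t(\xi+(A-I)\eta)$. This is continuous in $\eta$, and substitution shows that $X(b[\eta])-\Pi(b[\eta])=\eta$.

We claim that $\rho(b[\eta])$ is $K$-sparse. Consider the set of $\lambda\in[0,1]$ for which $\rho(b[\lambda\eta])$ is $K$-sparse. It contains $0$ and is closed. At each of its points, Lemma~\ref{lem:apriori} shows that at most $K$ indices have $|\beta_i|\ge1/2$, so it is also open in $[0,1]$. It therefore contains $1$.

Lemma~\ref{lem:apriori} now gives $\mn{X(b[\eta])-x^k}\le r+14r/L\le2r$. By \eqref{eq:fine}, the continuous map $\eta\mapsto(G-\hat G)(\rho(b[\eta])-\rho^k)$ sends $\mathcal E$ into itself. It has a fixed point $\eta$ by Brouwer's theorem, and $b[\eta]$ solves \eqref{eq:model}.
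\end{proof}

\subsection{Proof of Step 3: Iterate and Round}
\begin{proof}[Proof of Theorem~\ref{thm:real}]
The vector $\rho^k$ is independent of tables $2k+1$ and $2k+2$. We may thus assume that Lemma~\ref{lem:jack} applies in every iteration that is reached. We may also assume that the noise of every call to $\Eval_k$ satisfies $\sqrt n\|D\zeta\|_\infty\le2^{-k}\sigma\sqrt L$. These assumptions fail with probability at most $e^{-L/4}$.

Let $\xi_k=D\sum_{j\le k}\zeta_j$, so that $b^k=Ax^k+\xi_k$. Put $x_k^*=\Pi(b_t(\xi_k))$ and $r_k=25\sqrt\delta\,2^{-k}$. By Lemma~\ref{lem:stable}, $m(b_t(\xi_k))\le49\delta$ and $\mn{x_{k+1}^*-x_k^*}\le r_k/8$. We prove by induction that
\[
\mn{x^k-x_k^*}\le r_k .
\]
For $k=0$, this follows from \eqref{eq:move}. In iteration $k$, Lemma~\ref{lem:predict} shows that $b$ exists and that $X=x^k+Gu$ is within $r_k/8$ of $x_k^*$. In particular, $\mn{Gu}\le2r_k$. Since $G_1-G=G_1N_1G$, Eqn.~\eqref{eq:crude} gives
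\begin{equation}\label{eq:lift}
\|G_1u-Gu\|\le4r_k/(L^3\sqrt\delta).
\end{equation}
Let $D\zeta'$ be the noise in $\Eval_k(G_1u)$. Using $G_1(I-A)=I+G_1N_1$, we find
\[
x^{k+1}-X=G_1N_1(Gu-G_1u)+G_1D\zeta' .
\]
Its norm is at most $8r_k\sqrt\delta/L^3+2^{1-k}\sigma\sqrt L\le r_k/8$. Hence $\mn{x^{k+1}-x^*_{k+1}}\le3r_k/8\le r_{k+1}$.

At the end, $\|b^L-b_t(\xi_L)\|=\|A(x^L-x_L^*)\|\le e^{-0.6L}$. The two vectors are rounded differently with probability at most $ne^{-0.6L}/e^{-L/4}$. This proves agreement with the ideal step.

By \eqref{eq:norms} and \eqref{eq:lift}, every argument $x$ of $\Eval_k$ has $\|Dx\|_1\le50\cdot2^{-k}$. By \eqref{eq:oracle}, the $i$th entry of the evaluation costs $\tO(1+\bar t^2nw_i/\sigma^2)=\tO(1+nw_i\delta/\eps^2)$ queries. Summing over $i$ and over the $2L+1$ evaluations gives the stated cost.
\end{proof}

\section{Proof for the Overall Sample Complexity}\label{app:overall}
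\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:sym}, it suffices to treat a skew-symmetric matrix, after changing $n$ and $\eps$ by constant factors. Set $\delta=\max\{6L^4/R,\,n^{-1/4}\}$.

If $\delta>L^{-10}$, estimate every entry to accuracy $\eps/2$ in one batch and solve the empirical game. This takes $\tO(n^2/\eps^2)=\tO(n^2\delta^4/\eps^2)$ queries, which is within the claimed bound.

Otherwise, run Alg.~\ref{alg:outer} with Alg.~\ref{alg:inner} in place of $\Step$. This takes at most $TL(2L+1)\le R$ batches. Couple it with the ideal run that uses the same grids and the same standardized noises $\zeta_k$. The inputs arising in the ideal run are independent of the tables. We may therefore apply Theorem~\ref{thm:real} to each admissible one, conditionally on the ideal run before that call.

By Theorem~\ref{thm:ideal} and a union bound, with probability at least $1-(TL+1)e^{-L/5}$, the ideal run succeeds and Alg.~\ref{alg:inner} gives the ideal output on each of its inputs. On this event the two runs coincide, by induction over the calls.

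The evaluations then cost $\tO(n/\delta+n/\eps^2)$ queries. Let $w$ be the weights at the last call. Since weights never decrease, the number of terms drawn from one table is
\[
\sum\nolimits_{i,j}\lceil n\max\{w_i,w_j\}\rceil\le n^2+2n^2\sum\nolimits_iw_i\le5n^2 .
\]
The tables thus cost $\tO(n^2+n^2\delta^4/\eps^2)$ queries. Substituting $\delta$ gives the claimed total, which is enforced on all outcomes by aborting when it would be exceeded.

Finally, at most $e^{L/100}$ Gaussian variables are requested. Simulating them by Lemma~\ref{lem:gauss} adds at most $e^{-L/5}$ to the failure probability. The total is at most $e^{-L/6}\le p$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}
\subsection{Following a Random Permutation}
Let $\varphi$ be a uniform permutation of $[n]$, and call the cells $(i,\varphi(i))$ its \textit{edges}. Put $v_0=1$ and $v_k=\varphi(v_{k-1})$. A \textit{test} of a cell reveals whether it is an edge.

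\begin{lemma}\label{lem:pointer}
Let $\ell=2R'$ and $n\ge10\ell$. Suppose an algorithm makes at most $\alpha n^2$ tests in $R'$ batches. The probability that $v_0,\dots,v_\ell$ are distinct and all cells $(v_{k-1},v_k)$ with $k\le\ell$ are tested is at most $600\alpha$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic. Call a row or column \textit{heavy} once more than $n/10$ of its cells have been tested, and reveal its edge at the end of that batch. An edge is \textit{known} if it has been tested or revealed. Stop the process after a batch if more than $n/10$ edges are known.

\textit{Unknown edges are spread out.} Condition on the history at the start of a batch and on at most $\ell$ further edges. Then $\varphi$ is uniform over the consistent permutations. Let row $i$ and column $j$ be unmatched by the conditioned edges, so that neither is heavy. For each consistent $\varphi$ with $\varphi(i)=j$, at least $0.8n-1-0.2n\ge n/2$ other unmatched rows $i'$ have both $(i,\varphi(i'))$ and $(i',j)$ untested. Exchanging $\varphi(i)$ and $\varphi(i')$ gives a consistent permutation from which $(\varphi,i')$ can be recovered. Hence $(i,j)$ is an edge with conditional probability at most $2/n$.

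Let $E_r$ consist of the cells newly tested in batch $r$ and all cells of the rows and columns that become heavy in that batch. It is determined by the preceding history, and it contains every edge that becomes known in the batch. There are at most $20\alpha n$ heavy rows and columns, so $\sum_r|E_r|\le21\alpha n^2$. The expected number of known edges is thus at most $42\alpha n$, and the process is stopped with probability at most $420\alpha$.

\textit{Shortcuts are rare.} Call the $k$th edge of the path \textit{early} if $v_0,\dots,v_\ell$ are distinct and this edge becomes known in a batch at whose start some preceding edge was unknown. Fix the history before batch $r$ and a cell $(i,j)\in E_r$. Follow known edges backwards from $i$ until reaching, after $d$ steps, a vertex $u$ with no known incoming edge. (If $i$ lies on a known cycle, its edge cannot become known in this batch.)

For $(i,j)$ to be the $k$th edge and be found early in this batch, we need $k-1-d\ge1$, $v_{k-1-d}=u$ and $\varphi(i)=j$. When the path is exposed in order, this requires specified outcomes for two previously unknown edges. Its probability is at most $4/n^2$. Summing over cells and batches, each edge is early with probability at most $84\alpha$.

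Each batch finds at most one path edge that is not early. If all $\ell$ edges are found, at least $\ell/2$ are early. By Markov's inequality, this has probability at most $168\alpha$. Adding the stopping probability proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
All observations below take values in $\{-1,1\}$.

\textbf{Step 1: The fully adaptive bound.} This argument is standard. If row $i$ has all means $4\eps$ and the other rows have mean zero, every $\eps$-equilibrium has $\mu_i\ge3/4$. In the all-zero game, some row $i$ receives at most $3N/n$ queries in expectation and has $\Pr(\mu_i\ge3/4)\le1/2$. The divergence between the two transcripts is $O(N\eps^2/n)$, so Pinsker's inequality gives $N\gtrsim n/\eps^2$.

This also proves the second bound when $n\le CR$ for a constant $C$. From now on, $n\ge CR$ for a sufficiently large $C$.

\textbf{Step 2: The hard game.} Let $\ell=2(R+1)$, $\gamma=1/(400\ell)$ and $\vartheta=2\eps/\gamma^2$. For small $c$, we have $\vartheta\le1/2$. Fix a set $Z\subset[n]$ of size $\lceil n/(100\ell)\rceil$ that contains $1$, and define
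\[
Q=\vartheta M,\qquad M_{ij}=\one\{i=j\notin Z\}+\gamma\,\one\{i=1\}-\one\{j=\varphi(i)\}.
\]
Let $k^*$ be the first $k\ge1$ with $v_k\in Z$. Given that the path has not yet returned to $Z$, it does so at step $k$ with probability $|Z|/(n-k+1)$. Hence $\ell<k^*\le400\ell$ with probability at least $0.96$. On this event, $v_0,\dots,v_\ell$ are distinct.

Also on this event, the uniform distribution on the columns $v_1,\dots,v_{k^*}$ gives every row a nonpositive payoff. Every $\eps$-equilibrium therefore has $\max_i(M\nu)_i\le\gamma^2/2$. Applying this to the rows along the path gives
\[
\nu_{v_1}\ge\gamma-\gamma^2/2,\qquad\nu_{v_{k+1}}\ge\nu_{v_k}-\gamma^2/2\quad(1\le k<k^*).
\]
Thus $v_1,\dots,v_\ell$ all belong to $\{j:\nu_j\ge\gamma/2\}$, a set of at most $800\ell$ columns. One further batch that tests all cells in these columns tests the first $\ell$ edges of the path.

\textbf{Step 3: Simulating queries by tests.} Let $\alpha=10^{-4}$, $\kappa=\alpha/300$ and $k_0=\lfloor\kappa^2/\vartheta^2\rfloor$. Each cell has two possible means, which lie in $[-1/2,1/2]$ and differ by $\vartheta$. By Pinsker's inequality, the two laws of its first $k_0$ samples are within total variation distance $\kappa$. They can therefore be written as $(1-\kappa)P+\kappa P_0$ and $(1-\kappa)P+\kappa P_1$, with a common law $P$.

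In the first batch, test each cell independently with probability $\kappa$. Generate the first $k_0$ samples of each such cell from the appropriate $P_0$ or $P_1$, and those of the other cells from $P$. When a batch requests a later sample of a cell, test that cell in the same batch and generate the sample from its true law. This simulates the learner exactly.

Including the extra batch of Step 2, the number of tests is at most
\[
\mathrm{Binomial}(n^2,\kappa)+N\vartheta^2/\kappa^2+800\ell n .
\]
Suppose that $N\le\alpha\kappa^2n^2/(3\vartheta^2)$. Then this number is at most $\alpha n^2$ with probability at least $0.99$, and we abort otherwise. The resulting algorithm achieves the event in Lemma~\ref{lem:pointer} with probability at least $0.9-0.04-0.01>600\alpha$, a contradiction. Hence $N\gtrsim n^2/\vartheta^2\gtrsim n^2/(R^4\eps^2)$.\qed

\section{Proof for Markov Games}\label{app:markov}
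\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $V_h^*$ denote the minimax value at step $h$. We find $\mu$ with $V^*-V^{\mu,\dagger}\le\eps/2$. Repeating the procedure with the players exchanged gives $\nu$. In this proof, $s$ denotes a state.

Put $\lambda_0=\eps/(40H^2S)$. For each $(h,s)$, maintain a number $\lambda_h(s)\in\{0\}\cup[\lambda_0,1]$, initially zero, and a policy pair that reaches $(h,s)$ with probability at least $\lambda_h(s)$. If $\lambda_h(s)>0$, a sample of the reward and next state for any action pair at $(h,s)$ is obtained with high probability from $\tO(1/\lambda_h(s))$ episodes, by keeping the first that reaches $(h,s)$. A batch of such queries is one batch of episodes. We condition on the success of all subroutines, which affects only logarithmic factors. Each epoch has two steps.

\textbf{Step 1: Backward induction.} Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, process all states in parallel. If $\lambda_h(s)=0$, set $\overline V_h(s)=H$ and $\underline V_h(s)=0$, and choose arbitrary strategies. Otherwise let
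\[
a=\min\Big\{H,\ \eps\big/\big(40H\sqrt{S\lambda_h(s)}\big)\Big\},
\]
and let $\overline Q,\underline Q$ be the stage games with continuation values $\overline V_{h+1},\underline V_{h+1}$. Apply Theorem~\ref{thm:upper} to $\overline Q/(H+1)$ to obtain a strategy $\mu_h(s)$ that is $a$-optimal in $\overline Q$.

In one more batch, obtain estimates $\overline u,\underline u$ of $\mu_h(s)^\top\overline Q$ and $\mu_h(s)^\top\underline Q$ with entrywise error at most $a$. Let $\nu_h(s)$ be a column minimizing $\underline u$, and set
\[
\overline V_h(s)=\min\{H,\ \min\nolimits_j\overline u_j+2a\},\qquad\underline V_h(s)=\max\{0,\ \min\nolimits_j\underline u_j-a\}.
\]
By induction, $\underline V_h\le V_h^{\mu,\dagger}\le V_h^*\le\overline V_h$. Moreover, when $\lambda_h(s)>0$,
\begin{equation}\label{eq:bellman}
\overline V_h(s)-\underline V_h(s)\le5a+\mu_h(s)^\top(\overline Q-\underline Q)\nu_h(s).
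\end{equation}

\textbf{Step 2: Checking coverage.} Let $d_h(s)$ be the visitation probabilities of $(\mu,\nu)$. By Bernstein's inequality, one batch of $\tO(1/\lambda_0)$ episodes gives lower confidence bounds $\hat d$ with $d/2-\lambda_0\le\hat d\le d$. Wherever $\hat d_h(s)\ge\max\{2\lambda_h(s),\lambda_0\}$, replace $\lambda_h(s)$ by $\hat d_h(s)$ and store $(\mu,\nu)$. If there is no such $(h,s)$, output $\mu$.

At termination, $d_h(s)\le6\lambda_h(s)$ if $\lambda_h(s)>0$, and $d_h(s)\le4\lambda_0$ otherwise. Unrolling \eqref{eq:bellman} and using $\sum_s\sqrt{d_h(s)}\le\sqrt S$ gives
\[
V^*-V^{\mu,\dagger}\le\sum\nolimits_{h,s}\frac{5\eps\sqrt{6d_h(s)}}{40H\sqrt S}+4H^2S\lambda_0\le\frac\eps2 .
\]

Each $\lambda_h(s)$ changes $\tO(1)$ times, so there are $\tO(HS)$ epochs of $O(HR)$ batches each. In one epoch, a pair $(h,s)$ with $\lambda_h(s)>0$ requires
\[
\tO\left(\frac{(n+n^2/R^4)H^2/a^2+n^2}{\lambda_h(s)}\right)=\tO\left(\frac{H^4S}{\eps^2}\Big(n+\frac{n^2}{R^4}\Big)+\frac{H^2Sn^2}{\eps}\right)
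\]
episodes, and Step 2 costs less than the right side. Multiplying by the $HS$ pairs and by the number of epochs completes the proof.
\end{proof}

\end{document}
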